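\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{f_{\mathrm d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\trace}{tr}
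\DeclareMathOperator{\Reg}{Reg}

\begin{document}
\title{Contraction-Preserving Safety Filters for Strictly Feasible Linear Systems: Memory Suffices and Can Be Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter based on control barrier functions (CBFs) can destroy the contraction of the loop that it protects. This paper shows that contraction can be secured by design if the filter has memory. We consider discrete-time systems with measured state, additive disturbances, and compact polytopic safe and input sets. The input matrix has full column rank, the set of one-step transitions is convex, as it is for linear plants, and the barrier constraints are feasible with a normalized margin $\eps>0$. For every Lipschitz nominal controller whose loop is incrementally exponentially stable with rate $c$, we construct a finite-dimensional dynamic filter that enforces all constraints, leaves admissible nominal trajectories unchanged, and is incrementally input-to-state stable with any rate above $\max\{c,1-\eps\}$. The term $1-\eps$ is optimal over this class. For stabilizable linear plants, a second filter has the same properties at a slower rate and uses $O(1/\eps)$ copies of the CBF quadratic program. Memory cannot be removed in general. We exhibit a linear time-invariant plant satisfying these assumptions for which every robustly safe measurable static state feedback, even a discontinuous and time-varying one, fails to forget a single disturbance sample. Both dynamic filters satisfy regret bounds, relative to the same filter supplied with the current disturbance, without any contraction test on the filtered loop.
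\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} safety filter is placed between a nominal controller and a plant and corrects commands that could lead to a constraint violation. The most common design solves a quadratic program (QP) whose constraints come from control barrier functions (CBFs)~\cite{ames,agrawal}. Its appeal is that performance and safety can be designed separately. This separation is useful to the extent that the filtered loop retains the properties of the nominal loop.

Contraction is one of the most valuable of these properties. A contractive loop forgets its initial state and past perturbations under every disturbance sequence, so estimation errors have a summable effect on the trajectory~\cite{bayer}. Exponential stability of an equilibrium does not provide such a guarantee~\cite{duvall}. Liu, Wu, Alan, Shi, and De Schutter~\cite{liu} use contraction of a CBF-QP loop to bound the regret of observer-based filters against an oracle that knows the current disturbance. They verify contraction through a sufficient test over the active sets of the QP, following the piecewise-smooth analysis of~\cite{marvi}. They list less conservative tests and state-dependent disturbances as open directions.

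Better tests cannot cover all cases, because the QP may really destroy stability. Already for linear plants it can create boundary equilibria, oscillations, and divergence~\cite{mestres,mousavi,kiss}. Positive results require an additional certificate, such as a common quadratic Lyapunov function for the active modes~\cite{mousavi,lawan}. We therefore treat the filter as the object to be designed. For constrained linear systems, static state feedback is known to suffice for robust invariance and for stabilization~\cite{bertsekas,gutman,blanchini}. It also suffices for stabilizing switched linear systems~\cite{lima}, whereas uncertain system matrices can make dynamic feedback necessary~\cite{shakouri}. We are not aware of an earlier result that settles the corresponding question for contraction of a known linear plant under hard constraints.

This leads to two questions. Is there a safety filter that preserves contraction whenever the barrier constraints are strictly feasible? If so, does it need memory? The paper makes three contributions.
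\begin{enumerate}
\item For input-affine plants with full-column-rank actuation, a convex transition set, and strictly feasible polytopic constraints, we construct a dynamic filter that preserves the contraction of every Lipschitz nominal controller and does not alter admissible nominal trajectories. Its rate is optimal in the worst case. No minimum-phase condition, linear independence of active constraints, or common Lyapunov function is assumed. For stabilizable linear plants, a slower design avoids vertex enumeration.
\item We construct a linear time-invariant plant in this class for which no measurable static state feedback is both robustly safe and incrementally stable. Thus no choice of QP weights, barrier functions, or contraction metric can make a static state feedback succeed on this plant.
\item We bound the regret of each dynamic filter against its own oracle version. The bound needs no further test for exogenous disturbances, and it extends to state-dependent disturbances under a small-gain condition.
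\end{enumerate}

The constructions borrow several known ideas. Simulating the unconstrained loop inside the controller is the principle of model recovery anti-windup~\cite{teel}. Vertex control and its description by nonnegative matrices come from~\cite{gutman,blanchini}, and interpolation with a performance controller appears in~\cite{nguyen}. Our first design keeps the interpolation weights as a controller state and makes their evolution satisfy Doeblin's condition for Markov chains~\cite{seneta}. Our second design combines the averaging of staggered controllers~\cite{lin} with tube feedback~\cite{mayne}. The impossibility proof uses Lindenstrauss's idea of averaging a nonlinear map to obtain a linear one~\cite{lindenstrauss}, followed by a trace argument of the kind used for projection constants.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the setting and the two main theorems. Section~\ref{sec:design} constructs the filters. Section~\ref{sec:analysis} discusses contraction, memory, and regret, and Section~\ref{sec:conclusion} lists open problems. The proofs are in the appendices.

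\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, $\one$ for a vector of ones, $\col$ for vertical stacking, and $a_+=\max\{a,0\}$. Inequalities between vectors hold entry by entry. The Euclidean projection onto a closed convex set $S$ is $\Pi_S$. Polytopes are compact. When two trajectories are compared, a prime marks the second one and $\Delta z=z-z'$.

\subsection{System Settings \& Nominal Controller}
The plant is
\begin{equation}
 x_{t+1}=f(x_t,u_t)+d_t,\qquad f(x,u)=\fd(x)+g(x)u,
 \label{eq:plant}
\end{equation}
with state $x_t\in\bR^n$, input in the polytope $\cU=\{u\in\bR^m:E_uu\leq\one\}$, and disturbance in a compact set $\cD$. The state is measured exactly, so $d_t$ is known at time $t+1$. The affine barriers $B_i(x)=b_i\tr x-s_i$, with $b_i\neq0$, are stacked as $B(x)=Hx-s$. The safe set $\cC=\{x:B(x)\geq0\}$ is a polytope with nonempty interior. We scale each barrier so that $\max_{\cC}B_i=1$, which gives
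\begin{equation}
 0\leq B(x)\leq\one\qquad\text{for }x\in\cC .
 \label{eq:normal}
\end{equation}
The retention factors $\alpha_i\in[0,1)$ form the matrix $A_\alpha=\diag(\alpha_i)$.

\begin{assumption}[Convex transitions]
\label{ass:plant}
On $\cC$, the maps $\fd$ and $g$ are Lipschitz and $g\tr g\succeq\underline g^2I$ with $\underline g>0$. The set $\cZ=\{(x,f(x,u)):x\in\cC,\ u\in\cU\}$ is convex.
\end{assumption}
This holds for $f(x,u)=Ax+Gu$ whenever $G$ has full column rank. It also holds for $f(x,u)=Ax+G\diag(\gamma_j(x))u$ if $\cU$ is a box and the gains $\gamma_j$ are positive, concave, and Lipschitz on $\cC$. Each $(x,y)\in\cZ$ determines a unique input $\upsilon(x,y)\in\cU$ with $f(x,\upsilon(x,y))=y$. The map $\upsilon$ is Lipschitz because
\[
 \underline g\norm{u-u'}\leq\norm{f(x,u)-f(x',u')}+\norm{f(x',u')-f(x,u')}.
\]

The nominal controller $\pi_t:\cC\to\bR^m$ may violate every constraint. Its trajectories can leave $\cC$, so we describe its loop by maps $F_t:\bR^n\to\bR^n$ satisfying $F_t(x)=f(x,\pi_t(x))$ on $\cC$.

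\begin{assumption}[Nominal contraction]
\label{ass:nominal}
The maps $\pi_t$ are Lipschitz uniformly in $t$. There are $M\geq1$ and $c\in(0,1)$ such that any two solutions of $r_{t+1}=F_t(r_t)+d_t$, started from arbitrary states at a time $k$ and driven by the same sequence in $\cD$, satisfy $\norm{\Delta r_t}\leq Mc^{t-k}\norm{\Delta r_k}$ for $t\geq k$.
\end{assumption}
No particular metric is prescribed. If $f(\cdot,\pi_t(\cdot))$ is a Euclidean contraction on $\cC$ only, its composition with $\Pi_\cC$ is a valid choice of $F_t$.

\subsection{Disturbance Information}
At time $t$ the filter receives a \emph{floor} $h_t\leq Hd_t$, taken from a known polytope $\cH$. Three choices are of interest:
\begin{itemize}
\item The worst-case floor has the constant entries $\min_{d\in\cD}b_i\tr d$.
\item An observer with $\norm{d_t-\hat d_t}\leq E_t$ supplies $h_t=H\hat d_t-\col(\norm{b_i})E_t$. This is the baseline margin of~\cite{liu}.
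\item An oracle supplies $h_t=Hd_t$.
\end{itemize}
Define the slack
\begin{equation}
 \mathsf s(x,y,h)=B(y)+h-A_\alpha B(x),
\end{equation}
which is affine in $(x,y,h)$. An input $u$ is \emph{admissible} at $(x,h)$ if $u\in\cU$ and $\mathsf s(x,f(x,u),h)\geq0$. Since $B(y+d)=B(y)+Hd$, an admissible input gives $B(x_{t+1})\geq A_\alpha B(x_t)$ and keeps the state in $\cC$.

\section{Problem Formulation}
\label{sec:problem}
\begin{assumption}[Strict feasibility]
\label{ass:margin}
There is $\eps\in(0,1/2]$ such that, for every $(x,h)\in\cC\times\cH$, some $u\in\cU$ satisfies $\mathsf s(x,f(x,u),h)\geq\eps\one$.
\end{assumption}
By compactness, this is Slater's condition for the barrier rows of the CBF-QP. For the oracle floors, strict feasibility follows from the feasibility and linear independence assumptions of~\cite{liu}.

For linear plants the assumption is nearly necessary for safety itself. Suppose that some causal controller keeps the state in a compact convex set against $\cD$ enlarged by a ball of radius $\delta>0$. The states from which this is possible form a compact convex robustly controlled invariant set $S$~\cite{bertsekas,blanchini}. Under $\cD$, successors can be kept in the set $S_\delta$ of points whose $\delta$-ball lies in $S$. Any polytope $\cC\subseteq S$ containing $S_\delta$ in its interior then satisfies Assumption~\ref{ass:margin}, with the worst-case floor and small $\alpha_i$.

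A \emph{filter} computes $u_t$ from $x_0,\ldots,x_t$ and $h_0,\ldots,h_t$. A \emph{run} is specified by $x_0\in\cC$ and a sequence $(d_t,h_t)\in\cD\times\cH$ with $h_t\leq Hd_t$. For two runs and $q\in(0,1)$, put
\begin{equation}
 D_t(q)=q^t\norm{\Delta x_0}+\sum_{k=0}^{t}q^{t-k}\big(\norm{\Delta d_k}+\norm{\Delta h_k}\big).
\end{equation}
We ask for three properties.
\begin{itemize}
\item The filter is \emph{safe} if $u_t$ is admissible at $(x_t,h_t)$ at every step of every run.
\item It is \emph{transparent} if it reproduces the nominal inputs up to time $T$ whenever these inputs are admissible along the unfiltered trajectory from $x_0$ for all $t\leq T$.
\item It is \emph{$q$-contractive} if there is $\Gamma<\infty$ such that all pairs of runs satisfy
\begin{equation}
 \norm{\Delta x_t}+\norm{\Delta u_t}\leq\Gamma D_t(q)\qquad\text{for all }t\geq0.
 \label{eq:contractive}
\end{equation}
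\end{itemize}
The last property is exponential incremental input-to-state stability. It includes runs in which the barriers and the input limits remain active forever.

\begin{theorem}[Dynamic filters preserve contraction]
\label{thm:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:margin} hold.
\begin{enumerate}
\item[(i)] The filter of Section~\ref{subsec:vertex} is safe, transparent, and $q$-contractive for every $q\in(\max\{c,1-\eps\},1)$. If $c\neq1-\eps$, one can take $q=\max\{c,1-\eps\}$.
\item[(ii)] If $f(x,u)=Ax+Gu$ with $(A,G)$ stabilizable, the filter of Section~\ref{subsec:bank}, with $N$ as in~\eqref{eq:N}, is safe, transparent, and $q$-contractive for every $q\in(\max\{c,1-1/N\},1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Static feedback can fail]
\label{thm:static}
There are a plant $x_{t+1}=Ax_t+Gu_t+d_t$ with $n=100$ and $A^2=0$, polytopes $\cC,\cU,\cD$, and factors $\alpha_i>0$ with the following properties.
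\begin{enumerate}
\item[(i)] Assumptions~\ref{ass:plant}--\ref{ass:margin} hold with $\pi_t=0$ and the worst-case floor.
\item[(ii)] Let $\kappa_t:\cC\to\cU$ be Borel maps and $x_0\in\cC$. Suppose that $u_t=\kappa_t(x_t)$ keeps the trajectory from $x_0$ in $\cC$ for every disturbance sequence in $\cD$. Then there are two such sequences, differing only at $t=1$, whose trajectories from $x_0$ satisfy
\[
 \norm{x_t-x_t'}\geq1/50\qquad\text{for all }t\geq2 .
\]
\end{enumerate}
\end{theorem}
The feedback in Theorem~\ref{thm:static} is not required to be transparent or to satisfy a barrier inequality. Theorem~\ref{thm:main} applies to the same plant, so the failure is due to the absence of memory alone.

\section{Robust Safe Control with Memory}
\label{sec:design}
Both filters drive a copy of the nominal loop with the reconstructed disturbances:
\begin{equation}
 \begin{gathered}
 r_0=x_0,\qquad r_{t+1}=F_t(r_t)+d_t,\\
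 p_t=\Pi_\cC(r_t),\qquad \bar u_t=\Pi_\cU(\pi_t(p_t)),\qquad \bar y_t=f(p_t,\bar u_t).
 \end{gathered}
 \label{eq:reference}
\end{equation}
We call $p_t$ the reference. It need not be an admissible trajectory, and its defect is measured by
\begin{equation}
 \sigma_t=\max\Big\{\norm{\bar y_t-F_t(r_t)},\ \max_i\big(-\mathsf s_i(p_t,\bar y_t,h_t)\big)_+\Big\},
\end{equation}
which is available at time $t$. By Hoffman's error bound~\cite{hoffman}, there is $L_H$ such that $B(z)\geq-\sigma\one$ with $\sigma\geq0$ implies $\dist(z,\cC)\leq L_H\sigma$. Set $L_0=1+L_H$.

\begin{lemma}[Reference]
\label{lem:reference}
Under Assumptions~\ref{ass:plant} and~\ref{ass:nominal}, the following hold.
\begin{enumerate}
\item[(a)] $\mathsf s(p_t,\bar y_t,h_t)\geq-\sigma_t\one$ and $\norm{p_{t+1}-\bar y_t-d_t}\leq L_0\sigma_t$.
\item[(b)] If the nominal inputs are admissible along the unfiltered trajectory for $t\leq T$, then for these $t$ the points $p_t=r_t$ form that trajectory, $\bar u_t=\pi_t(r_t)$, and $\sigma_t=0$.
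\item[(c)] Between two runs, the differences of $p_t$, $p_{t+1}$, $\bar u_t$, $\bar y_t$, and $\sigma_t$ are bounded by a fixed multiple of $D_t(c)$.
\end{enumerate}
\end{lemma}

\subsection{Design with Vertex Weights}
\label{subsec:vertex}
Let $v_1,\ldots,v_V$ be the vertices of $\cC$. Triangulate $\cC$ using these vertices and extend the barycentric coordinates homogeneously. This gives a continuous piecewise linear, hence Lipschitz, map $\lambda$ on the cone $\{(z,a):a\geq0,\ Hz\geq as\}$ with
\begin{equation}
 \lambda_j(z,a)\geq0,\qquad \sum_{j=1}^V\lambda_j(z,a)=a,\qquad \sum_{j=1}^V\lambda_j(z,a)v_j=z .
 \label{eq:bary}
\end{equation}
Here $a=0$ forces $z=0$, because $\cC$ is bounded. Next, apply Assumption~\ref{ass:margin} at $v_j$ and at each vertex of $\cH$, and interpolate over a triangulation of $\cH$. By convexity this gives Lipschitz maps $y_j:\cH\to\bR^n$ with
\begin{equation}
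 (v_j,y_j(h))\in\cZ,\qquad \mathsf s(v_j,y_j(h),h)\geq\eps\one .
 \label{eq:backup}
\end{equation}

The filter stores $r_t$ and a probability vector $\mu_t=(\mu_{t,0},\ldots,\mu_{t,V})$, initialized at $\mathbf e_0=(1,0,\ldots,0)$. It maintains the representation
\begin{equation}
 x_t=\mu_{t,0}\,p_t+\sum_{j=1}^V\mu_{t,j}v_j .
 \label{eq:representation}
\end{equation}
Let $L_1=\max\{1,L_0\max_i\norm{b_i}\}$ and $\theta_t=\min\{1,L_1\sigma_t/\eps\}$. Each point in~\eqref{eq:representation} is assigned a successor and a return fraction:
\begin{equation}
 \begin{aligned}
 y_{t,0}&=(1-\theta_t)\bar y_t+\theta_t\sum_{j=1}^V\lambda_j(p_t,1)y_j(h_t), & \eps_{t,0}&=\max\{\eps,1-\theta_t\},\\
 y_{t,j}&=y_j(h_t), & \eps_{t,j}&=\eps\qquad(j\geq1).
 \end{aligned}
\end{equation}
The applied input is
\begin{equation}
 u_t=\upsilon\Big(x_t,\ \sum_{j=0}^V\mu_{t,j}y_{t,j}\Big).
 \label{eq:vertexinput}
\end{equation}
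Once $d_t$ is known, each successor returns the fraction $\eps_{t,j}$ of its weight to the new reference and spreads the remainder over the vertices. That is, $\mu_{t+1}=S_t\mu_t$, where column $j$ of $S_t$ is
\begin{equation}
 \col\Big(\eps_{t,j},\ \lambda\big(y_{t,j}+d_t-\eps_{t,j}p_{t+1},\,1-\eps_{t,j}\big)\Big).
 \label{eq:markov}
\end{equation}

\begin{proposition}[Safety with vertex weights]
\label{prop:vertex}
Under Assumptions~\ref{ass:plant}--\ref{ass:margin}, the filter~\eqref{eq:vertexinput}--\eqref{eq:markov} is well defined, satisfies~\eqref{eq:representation}, and is safe and transparent. Each $S_t$ is column stochastic, and every entry in its row $0$ is at least $\eps$.
\end{proposition}

\subsection{Design with Staggered Quadratic Programs}
\label{subsec:bank}
The number $V$ can be exponential in $n$. For $f(x,u)=Ax+Gu$ with $(A,G)$ stabilizable, vertices can be avoided. Choose a gain $K$, a number $\rho\in(0,1)$, a norm $|\cdot|\leq\norm{\cdot}$, and a constant $c_1$ such that, with $A_K=A+GK$ and for all $e\in\bR^n$,
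\[
 |A_Ke|\leq\rho|e|,\qquad \norm{E_uKe}_\infty\leq c_1|e|,\qquad \norm{(HA_K-A_\alpha H)e}_\infty\leq c_1|e| .
\]
Put $\eps'=\eps/(1+\max_{u\in\cU}\norm{HGu}_\infty)$ and $c_2=2(L_0+2\diam\cC)/(1-\rho)$, and fix an integer
\begin{equation}
 N\geq\max\Big\{\frac{2}{1-\rho},\ \frac{1+c_1c_2}{\eps'}\Big\}.
 \label{eq:N}
\end{equation}
With the other constants fixed, $N=O(1/\eps)$ suffices. The building block is the tightened CBF-QP
\begin{equation}
 \psi_t(x,h)=\argmin_u\big\{\norm{u-\pi_t(x)}^2:\ E_uu\leq(1-\eps')\one,\ \ \mathsf s(x,Ax+Gu,h)\geq\eps'\one\big\}.
 \label{eq:qp}
\end{equation}
It is feasible on $\cC\times\cH$, as one sees by multiplying the input of Assumption~\ref{ass:margin} by $1-\eps'$. At each step the filter starts a simulated copy of this QP loop at the reference, and it discards the copy after $N$ steps:
\begin{equation}
 \xi_{t,0}=p_t,\qquad \xi_{t+1,k+1}=A\xi_{t,k}+G\psi_t(\xi_{t,k},h_t)+d_t,\qquad 0\leq k\leq\min\{t,N-1\}.
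 \label{eq:copies}
\end{equation}
Sums over the age $k$ use this range. All copies stay in $\cC$. Their total weight $\beta_t$ and individual weights $w_{t,k}$ are
\begin{equation}
 \begin{gathered}
 \beta_t=\max\big\{(1-1/N)\beta_{t-1},\ \min\{1,N\sigma_t\}\big\},\qquad \beta_t=0\ \text{ for }t<0,\\
 W_{t,k}=(1-k/N)_+(1-1/N)^k\beta_{t-k},\qquad w_{t,k}=W_{t,k}-W_{t,k+1}.
 \end{gathered}
 \label{eq:weights}
\end{equation}
The input is the weighted average, corrected by linear feedback on the residual:
\begin{equation}
 \begin{aligned}
 e_t&=x_t-(1-\beta_t)p_t-\sum_kw_{t,k}\xi_{t,k},\\
 u_t&=(1-\beta_t)\bar u_t+\sum_kw_{t,k}\psi_t(\xi_{t,k},h_t)+Ke_t .
 \end{aligned}
 \label{eq:bankinput}
\end{equation}
This filter stores $O(nN)$ numbers. Each step requires at most $N$ independent QPs and two projections.

\begin{proposition}[Safety with staggered QPs]
\label{prop:bank}
Under the hypotheses of Theorem~\ref{thm:main}(ii), the filter~\eqref{eq:bankinput} satisfies $|e_t|\leq c_2\beta_t/N$ and is safe and transparent.
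\end{proposition}
Appendix~\ref{app:safety} contains the proofs for this section.

\section{Theoretical Analysis}
\label{sec:analysis}
\subsection{Contraction Analysis of the Dynamic Filters}
A static vertex law recomputes its weights from $x_t$ at every step, and this can amplify differences between trajectories. The update~\eqref{eq:markov} propagates the weights linearly instead. Since every column of $S_t$ sends at least $\eps$ to the same state, it contracts differences of probability vectors by $1-\eps$. In the second design, an individual QP loop may be unstable, but it runs for only $N$ steps. The error made by discarding it is absorbed by the slack in~\eqref{eq:qp}.

Appendix~\ref{app:contraction} turns these observations into a proof of Theorem~\ref{thm:main}. It also shows that, for some constant $\Gamma'$, both filters satisfy
\begin{equation}
 \norm{x_t-r_t}\leq\Gamma'\sum_{k=0}^tq^{t-k}\sigma_k .
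 \label{eq:recovery}
\end{equation}
Thus the plant rejoins the nominal trajectory exponentially fast once that trajectory stays in $\cC$ with admissible inputs. The next result shows that the rate of the first design cannot be improved in general.

\begin{proposition}[Optimality of the rate]
\label{prop:rate}
For every $\eps\in(0,1/2)$ and every common retention factor $\alpha\in[0,1-2\eps]$, there is a scalar linear plant with a deadbeat nominal loop that satisfies Assumptions~\ref{ass:plant}--\ref{ass:margin} and admits no safe, transparent, $q$-contractive filter with $q<1-\eps$.
\end{proposition}

Convexity of $\cZ$ cannot simply be dropped. Let $\cC=[-1,1]$, $|u|\leq1/8$, $d=0$, and $f(x,u)=\frac12\Pi_\cC(4x)+u$. All other assumptions hold with $\alpha_i=\eps=1/8$ and $\pi_t(x)=-\frac12\Pi_\cC(4x)$. However, $[1/4,1]$ and $[-1,-1/4]$ are invariant under every input in $\cU$.

\subsection{Necessity of Memory}
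Transparency concerns whole trajectories. The CBF-QP has the stronger property of applying $\pi_t(x_t)$ whenever this input is admissible at the current state. The stronger property is incompatible with contraction, even in one dimension and without uncertainty.

\begin{proposition}[Pointwise minimal intervention]
\label{prop:pointwise}
There are a scalar linear plant with $\cD=\{0\}$ and a nominal controller $\pi$, satisfying Assumptions~\ref{ass:plant}--\ref{ass:margin} with $c=1/2$, with the following property. Every safe filter that applies $\pi(x_t)$ whenever it is admissible has the equilibrium $0$ and a trajectory with $x_{2t}=-3/4$ for all $t$.
\end{proposition}
This covers the oracle QP of~\cite{liu}. It also covers every safe, transparent, time-invariant memoryless filter, since every state is a possible initial state.

One might hope to recover contraction with static feedback by giving up transparency. Theorem~\ref{thm:static} excludes this. Its plant contains a control allocation problem, in which a demand $a\in\bR^{16}$ must be shared among $32$ bounded actuators. For every allocation rule there is a direction in which a small change of the demand produces a much larger relative change in one actuator. The disturbance routes this actuator back into that direction. The routing is announced in the state and erased one step later, when the allocation is made. A dynamic controller can remember it, and a static one cannot. Appendix~\ref{app:static} gives the construction and rules out storing the missing information in the plant state.

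\subsection{Regret Analysis of Robust Safe Control}
Let $H\cD\subseteq\cH$, and let $d_t=\mathsf d_t(x_t)$ for unknown $L_d$-Lipschitz maps $\mathsf d_t:\cC\to\cD$. Exogenous disturbances correspond to $L_d=0$. We compare a run with valid floors $h_t$ to the oracle run $(x_t^{\mathrm o},u_t^{\mathrm o})$ of the same filter, which starts from the same state and receives $h_t^{\mathrm o}=H\mathsf d_t(x_t^{\mathrm o})$. For stage costs with $|\ell_t(x,u)-\ell_t(x',u')|\leq L_\ell(\norm{x-x'}+\norm{u-u'})$, let
\[
 \Reg(T)=\sum_{t=0}^{T-1}\big[\ell_t(x_t,u_t)-\ell_t(x_t^{\mathrm o},u_t^{\mathrm o})\big].
\]
\begin{corollary}[Dynamic regret]
\label{cor:regret}
For either filter of Theorem~\ref{thm:main}, let $q$ and $\Gamma$ satisfy~\eqref{eq:contractive}. If $\Gamma(1+\norm H)L_d<1-q$, then
\[
 |\Reg(T)|\leq\frac{L_\ell\Gamma}{1-q-\Gamma(1+\norm H)L_d}\sum_{t=0}^{T-1}\norm{Hd_t-h_t}.
\]
\end{corollary}
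For the observer floor, each summand is at most $2(\sum_i\norm{b_i}^2)^{1/2}E_t$. With exogenous disturbances the regret is therefore $O(\sum_tE_t)$. This is the order obtained in~\cite{liu} under a contraction hypothesis on the filtered loop, which is now a conclusion. As in that work, the two compared loops differ only in their disturbance information. The comparator here is the oracle version of the dynamic filter and not the oracle QP.

\section{Conclusions and future work}
\label{sec:conclusion}
For plants with full-column-rank actuation, convex transitions, and polytopic constraints, strict feasibility of the barrier conditions is enough to make safety compatible with the contraction of any Lipschitz nominal controller. The best guaranteed rate is set by the nominal rate and the feasibility margin. Memory is essential to this conclusion, even for linear time-invariant plants.

The first filter may have exponentially many states. The second avoids this, but our bound on its gain $\Gamma$ may grow exponentially with $N$. It is open whether a filter of polynomial order can attain the rate $1-\eps$. The smallest dimension in which Theorem~\ref{thm:static} holds is also open, as is the extension to noisy state measurements.

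\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.
\bibitem{agrawal} A. Agrawal and K. Sreenath, ``Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation,'' in \emph{Robotics: Science and Systems}, 2017.
\bibitem{bayer} F. Bayer, M. B\"urger, and F. Allg\"ower, ``Discrete-time incremental ISS: A framework for robust NMPC,'' in \emph{Proc. European Control Conf.}, 2013.
\bibitem{duvall} A. Duvall and E. Sontag, ``Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs,'' arXiv:2310.03241, 2023.
\bibitem{liu} C. Liu, L. Wu, A. Alan, S. Shi, and B. De Schutter, ``Robust safe control under uncertainty: Estimation, contraction, and regret bounds,'' arXiv preprint, Nov. 2026.
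\bibitem{marvi} Z. Marvi, F. Bullo, and A. G. Alleyne, ``Robust and exponential stability in barrier-certified systems via contracting piecewise smooth dynamics,'' \emph{IEEE Control Syst. Lett.}, 2024.
\bibitem{mestres} P. Mestres, S. S. Mousavi, and A. D. Ames, ``Dynamical properties of safety filters for linear systems and affine control barrier functions,'' arXiv:2603.17401, 2026.
\bibitem{mousavi} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Stability analysis in multi-constraint safety filters for linear systems,'' arXiv:2606.15942, 2026.
\bibitem{kiss} A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, ``Regions of attraction of CBF-based safety filters for stable planar linear systems,'' arXiv:2610.21221, 2026.
\bibitem{lawan} F. Lawan, J. Carrasco, and L. Su, ``Safe stabilising full-order affine control barrier functions for linear systems (extended),'' arXiv:2609.12990, 2026.
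\bibitem{bertsekas} D. P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~5, 1972.
\bibitem{gutman} P.-O. Gutman and M. Cwikel, ``Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~4, 1986.
\bibitem{blanchini} F. Blanchini and S. Miani, \emph{Set-Theoretic Methods in Control}, 2nd ed. Birkh\"auser, 2015.
\bibitem{lima} T. Alves Lima, M. Della Rossa, and A. Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.
\bibitem{shakouri} A. Shakouri, M. Heidema, and H. J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.
\bibitem{teel} A. R. Teel and N. Kapoor, ``The $\mathcal L_2$ anti-windup problem: Its definition and solution,'' in \emph{Proc. European Control Conf.}, 1997.
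\bibitem{nguyen} H.-N. Nguyen, P.-O. Gutman, S. Olaru, and M. Hovd, ``Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints,'' \emph{Automatica}, vol.~49, no.~9, 2013.
\bibitem{seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
\bibitem{lin} M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Proc. Int. Green Computing Conf.}, 2012.
\bibitem{mayne} D. Q. Mayne, M. M. Seron, and S. V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, 2005.
\bibitem{lindenstrauss} J. Lindenstrauss, ``On nonlinear projections in Banach spaces,'' \emph{Michigan Math. J.}, vol.~11, 1964.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
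\bibitem{yen} N. D. Yen, ``Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint,'' \emph{Math. Oper. Res.}, vol.~20, no.~3, 1995.
\end{thebibliography}

\appendices
\section{Reference and Safety Proofs}
\label{app:safety}

\paragraph{Proof of Lemma~\ref{lem:reference}}
The first inequality in (a) follows from the definition of $\sigma_t$. For $z=\bar y_t+d_t$ it gives $B(z)\geq B(\bar y_t)+h_t\geq-\sigma_t\one$. Since $\Pi_\cC$ is nonexpansive,
\[
 \norm{p_{t+1}-z}\leq\norm{\Pi_\cC(r_{t+1})-\Pi_\cC(z)}+\dist(z,\cC)\leq\norm{F_t(r_t)-\bar y_t}+L_H\sigma_t\leq L_0\sigma_t .
\]
Part (b) follows by induction. Admissible inputs keep $r_t$ in $\cC$, so neither projection in~\eqref{eq:reference} acts.

For (c), pass from one run to the other by changing the initial state and then one disturbance sample at a time. Assumption~\ref{ass:nominal} gives
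\[
 \norm{\Delta r_t}\leq Mc^t\norm{\Delta x_0}+M\sum_{k<t}c^{t-1-k}\norm{\Delta d_k}\leq(M/c)D_t(c).
\]
It also shows that $F_t$ is $Mc$-Lipschitz. Each quantity in (c) is therefore a Lipschitz function of $(r_t,h_t,d_t)$, uniformly in $t$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:vertex}}
We first show that
\begin{equation}
 B(y_{t,j}+d_t)\geq\eps_{t,j}B(p_{t+1}),\qquad j=0,\ldots,V.
 \label{eq:minor}
\end{equation}
For $j\geq1$, \eqref{eq:backup} and~\eqref{eq:normal} give $B(y_{t,j}+d_t)\geq\eps\one\geq\eps B(p_{t+1})$.

For $j=0$, write $\theta=\theta_t$. Its definition gives
\begin{equation}
 (1-\theta)L_1\sigma_t=(1-\theta)\theta\eps .
 \label{eq:theta}
\end{equation}
Lemma~\ref{lem:reference}(a) gives $B(\bar y_t+d_t)\geq B(p_{t+1})-L_1\sigma_t\one$. Hence
\[
 B(y_{t,0}+d_t)\geq(1-\theta)\big(B(p_{t+1})-L_1\sigma_t\one\big)+\theta\eps\one
 =(1-\theta)B(p_{t+1})+\theta^2\eps\one\geq(1-\theta+\theta^2\eps)B(p_{t+1}).
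\]
The last coefficient is at least $1-\theta$. It is also at least $\eps$, because the difference equals $(1-\theta)(1-\eps(1+\theta))$ and $\eps\leq1/2$. This proves~\eqref{eq:minor}.

Inequality~\eqref{eq:minor} is equivalent to $H(y_{t,j}+d_t-\eps_{t,j}p_{t+1})\geq(1-\eps_{t,j})s$. The argument of $\lambda$ in~\eqref{eq:markov} therefore lies in its domain. By~\eqref{eq:bary}, column $j$ of $S_t$ is a probability vector, and its barycenter over the points $p_{t+1},v_1,\ldots,v_V$ is $y_{t,j}+d_t$. Its entry $0$ is $\eps_{t,j}\geq\eps$.

The pair $(p_t,y_{t,0})$ is a convex combination of $(p_t,\bar y_t)$ and the pairs $(v_j,y_j(h_t))$, so it lies in $\cZ$. By Lemma~\ref{lem:reference}(a), \eqref{eq:backup}, \eqref{eq:theta}, and $L_1\geq1$, its slack is at least $(\theta\eps-(1-\theta)\sigma_t)\one\geq0$.

Now suppose that~\eqref{eq:representation} holds at time $t$, as it does at $t=0$. Then $(x_t,\sum_j\mu_{t,j}y_{t,j})$ is a convex combination of points of $\cZ$ with nonnegative slack. Thus $u_t$ is defined and admissible. Moreover, $x_{t+1}=\sum_j\mu_{t,j}(y_{t,j}+d_t)$ is the barycenter of $S_t\mu_t$, which is~\eqref{eq:representation} at time $t+1$.

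Finally, if $\sigma_t=0$ and $\mu_t=\mathbf e_0$, then $\theta_t=0$, $u_t=\bar u_t$, and $\mu_{t+1}=\mathbf e_0$. Transparency follows from Lemma~\ref{lem:reference}(b). \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:bank}}
Let $a_k=(1-1/N)^k\beta_{t-k}$. By~\eqref{eq:weights}, $a_k$ is nonnegative and nonincreasing in $k$. Hence $w_{t,k}\geq0$ and $\sum_kw_{t,k}=\beta_t\leq1$. For $0\leq k<N$, direct calculation gives
\[
 R_k:=W_{t,k}-W_{t+1,k+1}=a_k\,\frac{2N-k-1}{N^2},
\]
while $R_N=0$. This sequence is also nonincreasing. The weight lost by the copy of age $k$ therefore satisfies
\begin{equation}
 w_{t,k}-w_{t+1,k+1}=R_k-R_{k+1}\geq0,\qquad \sum_k(w_{t,k}-w_{t+1,k+1})=R_0\leq\frac{2\beta_t}{N}.
 \label{eq:lost}
\end{equation}
Also, either $\beta_t=1$ or $N\sigma_t\leq\beta_t$, so
\begin{equation}
 (1-\beta_t)\sigma_t\leq\beta_t/N .
 \label{eq:defect}
\end{equation}

By linearity, $x_{t+1}=(1-\beta_t)(\bar y_t+d_t)+\sum_kw_{t,k}\xi_{t+1,k+1}+A_Ke_t$. Subtract the weighted average at time $t+1$, using $\xi_{t+1,0}=p_{t+1}$ and the fact that both averages have total weight one. This gives
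\begin{equation}
 e_{t+1}=A_Ke_t+(1-\beta_t)(\bar y_t+d_t-p_{t+1})+\sum_k(w_{t,k}-w_{t+1,k+1})(\xi_{t+1,k+1}-p_{t+1}).
 \label{eq:residual}
\end{equation}
By Lemma~\ref{lem:reference}(a), \eqref{eq:lost}, and~\eqref{eq:defect},
\[
 |e_{t+1}|\leq\rho|e_t|+(L_0+2\diam\cC)\beta_t/N .
\]
We have $e_0=0$. If $|e_t|\leq c_2\beta_t/N$, then~\eqref{eq:N} and~\eqref{eq:weights} give
\[
 |e_{t+1}|\leq\frac{1+\rho}{2}\,\frac{c_2\beta_t}{N}\leq\Big(1-\frac1N\Big)\frac{c_2\beta_t}{N}\leq\frac{c_2\beta_{t+1}}{N}.
\]
This proves the residual bound. Substituting it in~\eqref{eq:bankinput} and using~\eqref{eq:qp}, \eqref{eq:defect}, and~\eqref{eq:N} yields
\begin{align*}
 E_uu_t&\leq\big(1-\beta_t\eps'+c_1c_2\beta_t/N\big)\one\leq\one,\\
 \mathsf s(x_t,Ax_t+Gu_t,h_t)&\geq\big(-(1-\beta_t)\sigma_t+\beta_t\eps'-c_1c_2\beta_t/N\big)\one\geq0 .
\end{align*}
Thus the filter is safe. If $\sigma_k=0$ for all $k\leq t$, then $\beta_t=0$, $e_t=0$, and $u_t=\bar u_t$. Lemma~\ref{lem:reference}(b) gives transparency. \hfill$\square$

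\section{Proofs of the Contraction and Regret Bounds}
\label{app:contraction}
In this appendix, $L$ denotes a constant that may change between occurrences and does not depend on the time or on the runs.

\paragraph{Proof of Theorem~\ref{thm:main}(i)}
Safety and transparency are given by Proposition~\ref{prop:vertex}. That proposition also shows that $S_t-\eps\mathbf e_0\one\tr$ is nonnegative with column sums $1-\eps$. Since $\one\tr\Delta\mu_t=0$,
\[
 \norm{S_t\Delta\mu_t}_1=\norm{(S_t-\eps\mathbf e_0\one\tr)\Delta\mu_t}_1\leq(1-\eps)\norm{\Delta\mu_t}_1 .
\]
The vectors $y_{t,j}$ and the matrix $S_t$ do not depend on $\mu_t$. They are built from $(p_t,p_{t+1},\bar y_t,\sigma_t,h_t,d_t)$ by Lipschitz maps and products of bounded factors. By Lemma~\ref{lem:reference}(c), their differences are at most $LD_t(c)$. Since $\Delta\mu_{t+1}=S_t\Delta\mu_t+(\Delta S_t)\mu_t'$,
\[
 \norm{\Delta\mu_{t+1}}_1\leq(1-\eps)\norm{\Delta\mu_t}_1+LD_t(c),\qquad\Delta\mu_0=0.
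\]
For the values of $q$ in the theorem, $\sum_{i=0}^j(1-\eps)^ic^{j-i}\leq Lq^j$ for all $j$. Iterating the recursion therefore gives $\norm{\Delta\mu_t}_1\leq LD_t(q)$. Equations~\eqref{eq:representation} and~\eqref{eq:vertexinput} and the Lipschitz continuity of $\upsilon$ now give~\eqref{eq:contractive}. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}(ii)}
Safety and transparency are given by Proposition~\ref{prop:bank}. Fix $q\in(\max\{c,1-1/N\},1)$, and call a sequence of differences \emph{dominated} if its norm is at most $LD_t(q)$. Since $D_k(q)\leq q^{k-t}D_t(q)$ for $k\leq t$, domination is preserved by a fixed delay and by convolution with a geometric sequence of ratio less than $q$.

The differences in Lemma~\ref{lem:reference}(c) are dominated. By~\eqref{eq:weights},
\[
 |\Delta\beta_t|\leq(1-1/N)|\Delta\beta_{t-1}|+N|\Delta\sigma_t| ,
\]
so $\Delta\beta_t$ is dominated. The weights $w_{t,k}$ and $w_{t+1,k+1}$ are fixed linear combinations of $\beta_t,\ldots,\beta_{t-N}$, so their differences are dominated too.

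We use the following result of Yen~\cite{yen}. For a fixed matrix $J$, the Euclidean projection of $z$ onto $\{u:Ju\leq b\}$ is globally Lipschitz in $(z,b)$ on the set where this polyhedron is nonempty. Thus $\psi_t$ is Lipschitz on $\cC\times\cH$, uniformly in $t$. Applying~\eqref{eq:copies} at most $N$ times shows that the differences of $\xi_{t,k}$, $\psi_t(\xi_{t,k},h_t)$, and $\xi_{t+1,k+1}$ are dominated.

All factors in the last two terms of~\eqref{eq:residual} are bounded. Hence $|\Delta e_{t+1}|\leq\rho|\Delta e_t|+LD_t(q)$, with $\Delta e_0=0$. Since $\rho<1-1/N<q$, the sequence $\Delta e_t$ is dominated. Solving~\eqref{eq:bankinput} for $x_t$ and $u_t$ gives~\eqref{eq:contractive}. \hfill$\square$

\paragraph{The recovery bound}
For the first filter, put $\beta_t=1-\mu_{t,0}$. Row $0$ of~\eqref{eq:markov} gives $\beta_{t+1}\leq(1-\eps)\beta_t+L_1\sigma_t/\eps$, with $\beta_0=0$. For the second filter, $\beta_t\leq(1-1/N)\beta_{t-1}+N\sigma_t$. In both cases $\norm{x_t-p_t}\leq L\beta_t$. Lemma~\ref{lem:reference}(a) gives $\norm{p_{t+1}-r_{t+1}}\leq(1+L_0)\sigma_t$, and $p_0=r_0$. These estimates imply~\eqref{eq:recovery}.

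\paragraph{Proof of Proposition~\ref{prop:rate}}
Take $f(x,u)=(1-\eps)x+u$, $\cU=[-1,\eps]$, $B(x)=\col(x,1-x)$, and zero disturbances and floors. The input $\eps$ at $x=0$ and the input $0$ at $x=1$ both have slack at least $\eps\one$, because $\alpha\leq1-2\eps$. Interpolation gives Assumption~\ref{ass:margin}.

Let $\pi_t(x)=1-(1-\eps)x$, so that $F_t\equiv1$. From $x_0=1$ the nominal inputs are admissible, and transparency forces $x_t=1$. From $x_0'=0$, the limit $u\leq\eps$ forces $x_t'\leq1-(1-\eps)^t$. Thus $|\Delta x_t|\geq(1-\eps)^t$, whereas $D_t(q)=q^t$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:pointwise}}
Take $f(x,u)=-3x+u$, $\cU=[-1/4,12]$, $B(x)=\frac15\col(x+1,4-x)$, $\alpha_i=1/20$, and zero floors. The input $0$ at $x=-1$ and the input $12$ at $x=4$ give Assumption~\ref{ass:margin} with $\eps=3/20$. Let $F(x)=-\min\{x/2,3/4\}$ and $\pi(x)=3x+F(x)$.

At $x=0$ the nominal input is admissible and keeps the state at $0$. At $x=-3/4$, every admissible input leads to $[2,4]$. On $[2,4]$ the nominal input lies in $\cU$ and leads to $-3/4$. It is admissible there because $B(-3/4)\geq\one/20$. The trajectory from $-3/4$ therefore returns to $-3/4$ every second step. \hfill$\square$

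\paragraph{Proof of Corollary~\ref{cor:regret}}
Apply~\eqref{eq:contractive} to the realized sequences of the two runs. They satisfy $\Delta x_0=0$ and
\[
 \norm{\Delta d_t}\leq L_d\norm{\Delta x_t},\qquad \norm{\Delta h_t}\leq\norm{Hd_t-h_t}+\norm HL_d\norm{\Delta x_t}.
\]
With $\Sigma=\sum_{t<T}(\norm{\Delta x_t}+\norm{\Delta u_t})$, summation gives
\[
 (1-q)\Sigma\leq\Gamma\sum_{t<T}\norm{Hd_t-h_t}+\Gamma(1+\norm H)L_d\Sigma .
\]
The claim follows from $|\Reg(T)|\leq L_\ell\Sigma$. \hfill$\square$

\section{Proof of the Impossibility of Static Feedback}
\label{app:static}
This appendix proves Theorem~\ref{thm:static}, and the symbols introduced here are local to it. The construction has a parameter $\delta\in(0,1)$. Every $O(\delta)$ term has an absolute constant, independent of $\delta$, of the parameter $\eta$ below, of the time, and of the feedback. We take $\delta$ small enough for the finitely many inequalities that require it.

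\paragraph{The allocation problem}
Let $T$ be a $16\times16$ Hadamard matrix divided by $4$. Thus $T$ is orthogonal and has entries $\pm1/4$. Put
\[
 Q=[\,I_{16}\ \ T\,],\qquad Y=[-1,1]^{32},\qquad X=QY .
\]
The set $X$ is a symmetric polytope containing $[-1,1]^{16}$. The columns $Q_1,\ldots,Q_{32}$ form two orthonormal bases. Each $4Q_k$ is a combination of the other basis with coefficients $\pm1$. Adding $Q_k$ shows that
\begin{equation}
 5Q_k\in X,\qquad k=1,\ldots,32 .
 \label{eq:five}
\end{equation}

Let $\zeta=(a,y)$ range over $\cK=X\times\frac{21}{20}Y\subset\bR^{48}$. We define finitely many polytopes of transitions $(\zeta,\zeta^+)$, called modes. The allocation mode is
\[
 \cZ_0=\big\{\big((a,y),(0,y^+)\big):(a,y)\in\cK,\ y^+\in Y,\ Qy^+=a\big\}.
\]
For $k,l\in\{1,\ldots,32\}$ and $\gamma\in\delta\mathbb Z\cap[0,9/4]$, the routing mode $j=(k,l,\gamma)$ is
\[
 \cZ_j=\big\{\big((a,y),(\gamma y_kQ_l,0)\big):(a,y)\in\cK\big\}.
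\]
Every mode contains the origin and offers a successor to every $\zeta\in\cK$. By~\eqref{eq:five} and $\frac94\cdot\frac{21}{20}\cdot\frac15=0.4725$, all successors lie in $0.4725X\times Y$.

\paragraph{The plant}
Label the modes bijectively by the vertices $w_j$ of a regular polygon $P$ inscribed in the unit circle. Define
\[
 \cU_0=\conv\bigcup_j\big\{(\zeta,w_j,\zeta^+):(\zeta,\zeta^+)\in\cZ_j\big\},\qquad \cU=\cU_0+\eta[-1,1]^{98}.
\]
Write an input as $u=(u^1,u^2,u^3)\in\bR^{48}\times\bR^2\times\bR^{48}$. Since $w_j$ is an extreme point of $P$, a point of $\cU_0$ with $u^2=w_j$ has $(u^1,u^3)\in\cZ_j$. By compactness we can fix $\eta\in(0,\delta]$ such that, for all $j$, $\zeta\in\cK$, and $u\in\cU$,
\begin{equation}
 \norm{(\zeta,w_j)-(u^1,u^2)}_\infty\leq\eta\quad\Longrightarrow\quad\dist\big((\zeta,u^3),\cZ_j\big)\leq\delta .
 \label{eq:forcing}
\end{equation}
Indeed, a sequence of counterexamples with $\eta\to0$ would have a limit point contradicting the preceding observation.

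The state is $x=(\zeta,w,z)=(a,y,w,z)\in\bR^{48}\times\bR^2\times\bR^{50}$, and the data are
\begin{align*}
 f(x,u)&=\big(u^3,\ 0,\ (\zeta,w)-(u^1,u^2)\big),\\
 \cC&=X\times\tfrac{21}{20}Y\times(1+\tfrac\eta2)P\times(1+\eta)[-1,1]^{50},\\
 \cD&=\tfrac12X\times\tfrac1{40}Y\times P\times[-1,1]^{50}.
\end{align*}
The disturbance sets the label $w$, and $z$ records whether the input matched the current state and label.

\paragraph{Proof of part (i)}
The map $f(x,u)=Ax+Gu$ is linear, $G$ has full column rank, and $A^2=0$. The polytope $\cU$ contains the origin in its interior because $0\in\cU_0$. Assumptions~\ref{ass:plant} and~\ref{ass:nominal} therefore hold with $F_t(r)=Ar$.

Given $x\in\cC$, write $w/(1+\eta/2)=\sum_j\nu_jw_j$ as a convex combination. Choose $(\zeta,\zeta_j^+)\in\cZ_j$ for each $j$ and apply $u=\sum_j\nu_j(\zeta,w_j,\zeta_j^+)$. Then
\[
 f(x,u)+\cD\subseteq0.9725X\times\tfrac{41}{40}Y\times P\times(1+\tfrac\eta2)[-1,1]^{50}.
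\]
The right-hand side is a fixed compact subset of the interior of $\cC$. All normalized barriers are at least $2\eps$ on it, for some $\eps\in(0,1/2]$. Assumption~\ref{ass:margin} follows with $\alpha_i=\eps$ and the worst-case floor.

\paragraph{Consequences of safety}
Fix $\kappa_t$ and $x_0$ as in part (ii). Let $\mathcal R_t\subseteq\cC$ be the set of states reachable at time $t$. For $x=(a,y,w,z)\in\mathcal R_t$, write $f(x,\kappa_t(x))=(\hat a,\hat y,0,\hat z)$. The last component of the disturbance ranges over the whole cube, so safety forces $\norm{\hat z}_\infty\leq\eta$. By~\eqref{eq:forcing},
\begin{align}
 w=w_0&\ \Longrightarrow\ Q\hat y=a+O(\delta),\label{eq:allocate}\\
 w=w_{(k,l,\gamma)}&\ \Longrightarrow\ \hat a=\gamma y_kQ_l+O(\delta),\quad \hat a\in0.475X,\quad(\hat y,\hat z)=O(\delta).\label{eq:route}
\end{align}
In case~\eqref{eq:route}, take any $(\tilde a,\tilde y,\tilde z)$ in $\Omega=\frac1{40}X\times\frac1{40}Y\times[-1,1]^{50}$. Since $0.475+\frac1{40}=\frac12$,
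\begin{equation}
 d=(\tilde a-\hat a,\ \tilde y,\ w_0,\ \tilde z)\in\cD\qquad\text{leads to}\qquad(\tilde a,\ \hat y+\tilde y,\ w_0,\ \hat z+\tilde z).
 \label{eq:place}
\end{equation}

\paragraph{A sensitive direction}
Fix $t\geq2$. Let $\varphi(a,y,z)\in\bR^{32}$ be the $y$-part of the component $u^3$ of $\kappa_t(a,y,w_0,z)$, extended by zero where $(a,y,w_0,z)\notin\cC$. This is a Borel map with $\norm\varphi_\infty\leq2$.

Put $\tau=1/20$. Let $\vartheta$ and $\tilde y$ be uniform on $\frac1{40}Y=[-\tau/2,\tau/2]^{32}$, and let $\tilde z$ be uniform on $[-1,1]^{50}$, all independent. For each $k$, define the random points
\[
 \omega_k^\pm=\Big(\sum_{l\neq k}\vartheta_lQ_l\pm\frac\tau2Q_k,\ \tilde y,\ \tilde z\Big)\in\Omega .
\]
Each sum contains a complete orthonormal basis. Hence $\omega_k^\pm$ has an independent summand that is uniform on a full-dimensional box with fixed side lengths. It follows that
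\begin{equation}
 \text{a deterministic shift of size $O(\delta)$ changes the law of $\omega_k^\pm$ by $O(\delta)$ in total variation.}
 \label{eq:tv}
\end{equation}
This is what prevents the feedback from using small changes of the state as memory.

The disturbance $d_{t-2}$ can impose a routing label at time $t-1$. By~\eqref{eq:route} and~\eqref{eq:place}, the slice of $\mathcal R_t$ at $w=w_0$ therefore contains a translate of $\Omega$ by $O(\delta)$. By~\eqref{eq:tv}, $\omega_k^\pm$ lies in this translate with probability $1-O(\delta)$. Applying~\eqref{eq:allocate} on this event and using the boundedness of $\varphi$ elsewhere gives
\begin{equation}
 Q\,\bE\big[\varphi(\omega_k^+)-\varphi(\omega_k^-)\big]=\tau Q_k+O(\delta).
 \label{eq:mean}
\end{equation}

Define $\Phi(a)=\bE\,\varphi(a+Q\vartheta,\tilde y,\tilde z)$. The density of $Q\vartheta$ is the convolution of the uniform densities on two cubes, so it is Lipschitz and compactly supported. Consequently $\Phi$ is $C^1$. Let $J=D\Phi(0)\in\bR^{32\times16}$. The function
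\[
 \chi_k(b)=\bE\,\varphi\Big(\sum_{l\neq k}\vartheta_lQ_l+bQ_k,\ \tilde y,\ \tilde z\Big)
\]
is continuous, because the sum has a density. Integrating over $\vartheta_k$ gives $\Phi(bQ_k)=\tau^{-1}\int_{b-\tau/2}^{b+\tau/2}\chi_k$. Differentiation at $b=0$ yields
\begin{equation}
 \tau JQ_k=\bE\big[\varphi(\omega_k^+)-\varphi(\omega_k^-)\big].
 \label{eq:spline}
\end{equation}
For $k\leq16$, equations~\eqref{eq:mean} and~\eqref{eq:spline} give $QJ=I_{16}+O(\delta)$. Therefore
\[
 \sum_{k=1}^{32}(JQ_k)_k=\trace(JQ)=\trace(QJ)=16+O(\delta).
\]
Some term of the sum is at least $1/2-O(\delta)$. Thus there is an index $k=k_t$, depending only on $\kappa_t$, such that
\begin{equation}
 \bE\big[\varphi_k(\omega_k^+)-\varphi_k(\omega_k^-)\big]\geq\tau/2-O(\delta).
 \label{eq:sensitive}
\end{equation}

\paragraph{Proof of part (ii)}
We construct the disturbances two steps at a time. The induction hypothesis at an even time $t\geq2$ is as follows. The disturbances up to time $t-2$ are fixed, and $d_{t-1},d_{t-1}'\in\cD$ are specified as functions of $(\vartheta,\tilde y,\tilde z)$. Both resulting states $x_t,x_t'$ have label $w_0$. Their $(a,y,z)$-components are $\omega_{k_t}^-$ and $\omega_{k_t}^+$, respectively, up to deterministic shifts of size $O(\delta)$.

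To start, let $d_0=d_0'=(0,0,w_{(1,1,0)},0)$. Choose $d_1$ and $d_1'$ by~\eqref{eq:place}, using the points $\omega_{k_2}^-$ and $\omega_{k_2}^+$ of $\Omega$. The hypothesis then holds at $t=2$.

Suppose that it holds at $t$, and write $k=k_t$. Let $\Lambda$ be the value of $\varphi_k$ at $x_t'$ minus its value at $x_t$. By~\eqref{eq:tv} and~\eqref{eq:sensitive}, $\bE\Lambda\geq\tau/2-O(\delta)\geq4\tau/9$. Fix a realization with $\Lambda\geq4\tau/9$, which fixes $d_{t-1}$ and $d_{t-1}'$. Then $\tau/\Lambda\leq9/4$ and $\Lambda\leq4$. Hence some $\gamma\in\delta\mathbb Z\cap[0,9/4]$ satisfies $|\gamma\Lambda-\tau|\leq4\delta$. With $l=k_{t+2}$, set
\[
 d_t=d_t'=(0,0,w_{(k,l,\gamma)},0).
\]
At time $t+1$, the $k$th entries of the $y$-components of the two states differ by $\Lambda$. Applying~\eqref{eq:route} to both states gives
\[
 \hat a'-\hat a=\gamma\Lambda Q_l+O(\delta)=\tau Q_l+O(\delta),\qquad(\hat y,\hat z),\ (\hat y',\hat z')=O(\delta).
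\]
Choose $d_{t+1}$ by~\eqref{eq:place} for the first trajectory, using a fresh copy of $\omega_l^-$, and set $d_{t+1}'=d_{t+1}$. Since $\omega_l^+-\omega_l^-=(\tau Q_l,0,0)$, the hypothesis holds at $t+2$. The new shifts come only from~\eqref{eq:route} and the rounding of $\gamma$. They do not involve the earlier shifts, so errors do not accumulate.

The induction produces two deterministic disturbance sequences that differ only at $t=1$. At even times $t\geq2$, the $a$-components of the two states are at distance at least $\tau-O(\delta)\geq1/50$. At odd times $t\geq3$, the $y$-components are at distance at least $4\tau/9=1/45$. This proves Theorem~\ref{thm:static}. \hfill$\square$

\end{document}
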